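# The Critical Bound on Model Size in Bayesian Nonparametric Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian component selection in ultrahigh-dimensional additive models is often carried out under a bound $t_n$ on the number of components. We determine how large this bound may be. We use the hierarchical model of Shang and Li with fixed prior variances $c\sigma^2l^{-(2\omega+1)}$, a flat prior on models, and independent uniform covariates. When $\log p=o(n^{1/(2\omega+1)})$, the posterior probability of the true model jumps from one to zero at
$$t_n\log(p/t_n)=\omega n/e .$$
The constant does not depend on the signal, the noise level or $c$. Just beyond this point the posterior fills the permitted model size and interpolates the data. We also obtain the boundary of consistency in closed form for every growth rate of $p\gg n$. These results rest on an exact formula for the exponential rate of the total evidence of all models of a given size.

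## 1. Introduction

Let $n$ independent observations follow the additive model
$$Y_i=\sum_{j=1}^p f_j(X_{ji})+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $p\gg n$ and only a few of the centered functions $f_j$ are nonzero. Penalized methods for finding these functions are studied in [11, 14]. Shang and Li [17] proposed a fully Bayesian method. It gives the Fourier coefficients of each included component Gaussian priors with decaying variances, and it uses a *size-control prior* that excludes all models with more than $t_n$ components.

The user must choose $t_n$. A value below the true size rules out the true model, so a generous value seems the safe choice. The consistency theorem of [17] assumes $t_n\log p=o(n)$. We ask whether such a restriction is really needed and, if so, where consistency ends.

In linear models, bounds on model size or strongly decreasing model priors are standard sufficient conditions; see [2, 15, 25]. Scott and Berger [16] distinguish the multiplicity correction supplied by the model prior from the Occam penalty supplied by the marginal likelihood. With the usual fixed slabs, the Occam penalty alone cannot cope with $p$ much larger than $\sqrt n$ [13].

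In nonparametric problems, Bayes factors are analyzed through small-ball probabilities in [7], and contraction rates for additive Gaussian processes are obtained in [24]. Selection consistency under Gaussian process priors is proved in [12, 23]. These works give sufficient conditions. We know of no earlier sharp threshold for the size bound, or for the dimension, in a Bayesian additive model.

In this paper we find both thresholds when the prior scale $c$ is fixed. This is the regime in which the decaying variances smooth the fitted components. It is not covered by [17], whose Assumption A.3 keeps even the last prior variance away from zero for a fixed nonzero signal, and so forces $c\to\infty$.

The mechanism is as follows. One irrelevant component typically costs a factor of about $e^{-\omega N}$ in marginal likelihood, where $N\asymp n^{1/(2\omega+1)}$. The flat prior therefore tolerates exponentially many covariates. These costs do not add up indefinitely, however. A sum of many irrelevant components resembles noise, and the model can make room for it by lowering $\sigma^2$. The total cost saturates at $e^{-\omega n}$. Comparing this cost with the number of models would suggest the threshold $\log\binom p{t_n}=\omega n$. The true threshold is smaller by the factor $e$, because the posterior is dominated by rare models that fit unusually well.

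The proofs borrow several ideas. Domination by rare terms is familiar from the random energy model [4]. Second moment arguments over overlapping supports appear in sparse regression [6] and in sparse regression codes [21]. We truncate likelihood ratios as in [10], and combine a weak second moment bound with concentration as in [5]. The determinant calculations use the Shannon transform [20] and the concentration method of [9]. The upper tail bound is related to rank-one spherical integrals [8].

Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

## 2. The Size-Control Model and Its Effective Dimension

We identify a model with a set $\gamma\subset\{1,\dots,p\}$. The basis is
$$\varphi_{2l-1}(x)=\sqrt2\cos(2\pi lx),\qquad \varphi_{2l}(x)=\sqrt2\sin(2\pi lx).$$
Fix $\omega>1/2$ and $c,\nu>0$, and put
$$\alpha=\frac1{2\omega+1},\qquad a_l=c\,l^{-(2\omega+1)}.$$
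Under model $\gamma$, the errors in (1.1) are $N(0,\sigma^2)$, and $f_j=0$ for $j\notin\gamma$. For $j\in\gamma$,
$$f_j=\sum_{l\le m}\beta_{jl}\varphi_l,\qquad \beta_{jl}\mid\sigma^2\overset{ind}{\sim}N(0,\sigma^2a_l),\qquad 1/\sigma^2\sim\chi^2_\nu .$$
The truncation level $m$ may be infinite.

Let $\Phi_{jl}=(\varphi_l(X_{ji}))_{i\le n}$ and $Y=(Y_i)_{i\le n}$, and define
$$K_\gamma=\sum_{j\in\gamma}\sum_{l\le m}a_l\Phi_{jl}\Phi_{jl}^T,\qquad V_\gamma=I+K_\gamma,\qquad Q_\gamma=Y^TV_\gamma^{-1}Y .$$
Given the data $\mathbf D_n$, integration over $\beta$ and $\sigma^2$ gives $p(\gamma\mid\mathbf D_n)\propto p(\gamma)\mathcal M(\gamma)$, where
$$\mathcal M(\gamma)=\det(V_\gamma)^{-1/2}(1+Q_\gamma)^{-(n+\nu)/2}. \tag{2.1}$$
This is the marginal posterior of [17], written with $n\times n$ matrices. Except in Section 3.3, the prior $p(\gamma)$ is constant on $\{|\gamma|\le t_n\}$ and zero elsewhere.

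The effective dimension $\sum_l na_l/(1+na_l)$ of one untruncated component is asymptotic to
$$N=\frac{\pi\alpha}{\sin\pi\alpha}(cn)^\alpha .$$
For each model size $k$, define $R_k$ and $d_k\in(0,1)$ by
$$R_k=\frac1n\log\binom pk,\qquad \frac{d_k}{(1-d_k)^\alpha}=\frac{kN}n. \tag{2.2}$$
One may think of $d_k$ as the fraction of the $n$ degrees of freedom used by $k$ components. It tends to zero when $kN\ll n$ and to one when $kN\gg n$.

## 3. Main Results

The following assumptions are in force throughout.

**Assumption A.1.** The $X_{ji}$ are iid uniform on $[0,1]$. The errors are iid $N(0,\sigma_0^2)$ and independent of the covariates, with $\sigma_0>0$ fixed.

**Assumption A.2.** The true model $\gamma^0$ has a fixed size $s\ge0$. For $j\in\gamma^0$, the function $f_j^0=\sum_l\beta^0_{jl}\varphi_l$ is fixed and nonzero, and $\sum_l l^{2\omega}(\beta_{jl}^0)^2<\infty$.

**Assumption A.3.** $p/n\to\infty$, $m/N\to\infty$, and $s<t_n\le n$.

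We write $\mathrm{BF}_\gamma=\mathcal M(\gamma)/\mathcal M(\gamma^0)$.

### 3.1. The Evidence for Large Models

For $0<d\le1$ and $z\ge0$, let
$$v_d(z)=1-d+de^{2\omega z},\qquad B_d(z)=\tfrac12\log v_d(z)-\omega d,\qquad J_d(z)=B_d(z)+\omega de^{-z}.$$
Then $J_d(0)=0$ and $J_d'(z)\ge\omega d(1-e^{-z})$, so $J_d$ is an increasing bijection of $[0,\infty)$. Put
$$\mathcal B(d,R)=B_d\big(J_d^{-1}(R)\big).$$
This function is continuous, is strictly increasing in $R$, and satisfies $\mathcal B(d,0)=-\omega d$.

**Theorem 3.1.** *Let $k=k_n\le n$ satisfy $d_k\to d\in(0,1]$ and $R_k\to R\in(0,\infty)$. Then*
$$\frac1n\log\sum_{|\gamma|=k}\mathrm{BF}_\gamma\quad\text{and}\quad\frac1n\log\max_{|\gamma|=k}\mathrm{BF}_\gamma$$
*both converge in probability to $\mathcal B(d,R)$.*

On the exponential scale, the best model of a given size thus carries as much evidence as all models of that size together. At $d=1$ the formula becomes
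$$R=\omega(z-1+e^{-z}),\qquad \mathcal B(1,R)=\omega(z-1). \tag{3.1}$$
The sign changes at $z=1$, that is, at $R=\omega/e$.

### 3.2. The Critical Size-Control Parameter

For general $d$, solving $B_d(z)=0$ shows that $\mathcal B(d,\cdot)$ vanishes at
$$R^*(d)=\omega d\left(1+\frac{e^{2\omega d}-1}{d}\right)^{-1/(2\omega)}. \tag{3.2}$$
We have $R^*(1)=\omega/e$, and
$$\lim_{d\to0}\frac{R^*(d)}d=\ell_\omega:=\omega(2\omega+1)^{-1/(2\omega)}.$$

**Theorem 3.2.** *Let $\Theta_n=R_{t_n}/R^*(d_{t_n})$.*

*(i) If $\limsup\Theta_n<1$, then $p(\gamma^0\mid\mathbf D_n)\to1$ in probability.*

*(ii) If $\liminf\Theta_n>1$, then $\max_{|\gamma|\le t_n}\mathrm{BF}_\gamma\to\infty$ in probability. Hence $p(\gamma^0\mid\mathbf D_n)\to0$, and the posterior mode differs from $\gamma^0$ with probability tending to one.*

The two ends of this boundary are worth stating separately.

**Corollary 3.3.** *In each case below, posterior model consistency holds if the displayed ratio has upper limit less than one. It fails if the ratio has lower limit greater than one.*

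*(i) If $\log p=o(N)$, the ratio is $\displaystyle\frac{t_n\log(p/t_n)}{\omega n/e}$.*

*(ii) If $t_n=o(n/N)$, the ratio is $\displaystyle\frac{\log p}{\ell_\omega N}$.*

Part (i) shows that size control is necessary, however large the fixed signal is. Part (ii) gives the exact number of covariates that the nonparametric Occam penalty can handle under a flat prior.

For example, take the variances $cl^{-5}$, which have the decay used in the examples of [17]. The critical size bound satisfies $t_n\log(p/t_n)\approx0.736\,n$. The critical dimension is $\log p\approx1.43\,(cn)^{1/5}$.

### 3.3. Other Model Priors and the Supercritical Posterior

Consider now the priors behind the extended BIC [3],
$$p(\gamma)\propto\binom p{|\gamma|}^{-\kappa}1\{|\gamma|\le t_n\},\qquad 0\le\kappa<1. \tag{3.3}$$
Let $z_\kappa\ge1$ solve $(z-1)e^z=\kappa/(1-\kappa)$, and put
$$R^{(\kappa)}=\frac{\omega e^{-z_\kappa}}{1-\kappa}.$$

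**Theorem 3.4.** *Use the prior (3.3). Suppose that $\log p=o(N)$ and $R_{t_n}\to R\in(0,\infty)$.*

*(i) If $R<R^{(\kappa)}$, then $p(\gamma^0\mid\mathbf D_n)\to1$ in probability.*

*(ii) If $R>R^{(\kappa)}$, then for every $\eta\in(0,1)$ the posterior probability of*
$$\{|\gamma|\ge(1-\eta)t_n,\quad Q_\gamma\le\eta n,\quad \sigma^2\le\eta\}$$
*tends to one in probability.*

The flat prior is the case $\kappa=0$. A partial multiplicity correction moves the threshold but does not remove it.

Under model $\gamma$, the residual from the posterior mean is $V_\gamma^{-1}Y$, whose squared norm is at most $Q_\gamma$. So as $t_n$ crosses the threshold, the posterior jumps from the true model to models of nearly maximal size that asymptotically interpolate the data.

## 4. Conclusions

With a fixed smoothing prior, the size-control parameter has a sharp upper limit, given by (3.2). When $\log p=o(N)$, consistency holds if the target space contains fewer than $\exp\{(\omega/e-\varepsilon)n\}$ models. It fails if the space contains more than $\exp\{(\omega/e+\varepsilon)n\}$ models.

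Our assumptions on the design and the truth are narrower than those of [17], which allow dependent covariates and growing $s$. We have not treated those cases, a hyperprior on $c$, or the critical window $\Theta_n\to1$. The results concern the exact posterior. They do not say how long a sampler would take to find the large models.

## 5. Appendix: Proofs

Write $Y=f+\sigma_0\xi$ with $\xi\sim N(0,I)$, and put $V_0=V_{\gamma^0}$ and $Q_0=Q_{\gamma^0}$. The density of $N(0,\Gamma)$ is $\phi_\Gamma$. The constant $C$ may change from line to line, and "whp" means with probability tending to one.

We use Gaussian concentration and the Bernstein, bounded differences and Sudakov–Fernique inequalities [22], as well as the matrix Chernoff inequality [19]. We also need two further results.

**(T)** (Talagrand [18].) Let $H$ be a convex $\Lambda$-Lipschitz function of independent random vectors, each of norm at most $\Delta$. Then $P(|H-EH|>x)\le C\exp\{-x^2/(C\Lambda^2\Delta^2)\}$, with $C$ universal.

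**(BZ)** (Bai and Zhou [1, Theorem 1.1].) Let $Z$ have $n$ iid rows distributed as $x^T/\sqrt n$, with $\dim(x)/n\to y\in(0,\infty)$. Suppose that $T=Exx^T$ has bounded norm and limiting spectral distribution $H$. Suppose also that $E|x^TAx-\operatorname{tr}AT|^2=o(n^2)$ for all nonrandom $A$ of bounded norm. Then $ZZ^T$ has a nonrandom limiting spectral distribution $\mu$, and for $b>0$ the number $g=\int(b+\lambda)^{-1}d\mu(\lambda)$ solves
$$\frac1g=b+y\int\frac{\tau}{1+g\tau}\,dH(\tau).$$

We record some elementary facts. For positive definite $A$,
$$y^T(A+ZZ^T)^{-1}y=\min_\beta\{(y-Z\beta)^TA^{-1}(y-Z\beta)+\|\beta\|^2\}. \tag{5.1}$$
Sums over frequencies will be evaluated as Riemann sums, using
$$\int_0^\infty\log(1+gu^{-1/\alpha})\,du=\frac{\pi g^\alpha}{\sin\pi\alpha} \tag{5.2}$$
and its derivative in $g$.

Adding $uu^T$ to a matrix $A\succeq bI$ raises its log-determinant by at most $\log(1+\|u\|^2/b)$. Since $\|\Phi_{jl}\|^2\le2n$, it follows that
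$$\operatorname{tr}(I-V_\gamma^{-1})\le\log\det V_\gamma\le C|\gamma|N. \tag{5.3}$$

Inserting the true coefficients up to frequency $N$ in (5.1) gives
$$Ef^TV_0^{-1}f\le CN\sum_{j,l}l^{2\omega}(\beta_{jl}^0)^2\min(1,l/N)=o(N).$$
Together with (5.3), this yields
$$f^TV_0^{-1}f=o_P(N),\qquad Q_0=n\sigma_0^2(1+o_P(1)),\qquad \log\mathcal M(\gamma^0)=-\tfrac n2\log(n\sigma_0^2)+o_P(n). \tag{5.4}$$

For $b,x\ge0$ with $b+x>0$, define the continuous concave function
$$F(b,x)=\min_{g>0}\{bg+xg^\alpha/\alpha-1-\log g\}.$$
The minimizer is the solution of $b+xg^{\alpha-1}=1/g$, and at this $g$,
$$F(b,x)=2\omega xg^\alpha-\log g,\qquad \partial_bF(b,x)=g. \tag{5.5}$$
In particular, $F(1-d,d)=2\omega d$.

Once a size $k$ is specified, a bar denotes multiplication by $1-d_k$, as in $\bar a_l$, $\bar K_D$ and $\bar V_D$.

**Lemma 1.** *(i) Fix $\delta>0$, a compact interval in $(0,\infty)$, and a sequence $k^*=o(n)$. There is $\varepsilon_n\to0$ with the following property. Let $\delta n/N\le k\le k^*$, let $D$ be nonrandom with $|D|\le k$, and put $x=d_k|D|/k$. With probability at least $1-e^{-n/\varepsilon_n}$, for all $b$ in the interval,*
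$$\Big|\tfrac1n\log\det(bI+\bar K_D)-F(b,x)\Big|+\Big|\tfrac1n\operatorname{tr}(bI+\bar K_D)^{-1}-\partial_bF(b,x)\Big|\le\varepsilon_n,$$
*and $n^{-1}\log\det\bar V_D\le2\omega d_k+\varepsilon_n$. We call $D$ regular when these bounds hold.*

*(ii) For $g,\eta>0$ there are $\delta,c_1>0$ such that, for large $n$ and each nonrandom $D$ with $1\le|D|\le\delta n/N$,*
$$P\Big(\big|\log\det(I+gK_D)-|D|Ng^\alpha/\alpha\big|>\eta|D|N\Big)\le e^{-c_1|D|n}.$$

*Proof.* (i) Put $L=\{cn(1-d_k)\}^\alpha$. Then
$$n\bar a_l=(L/l)^{1/\alpha},\qquad \frac{kL}n=d_k\frac{\sin\pi\alpha}{\pi\alpha}.$$
Thus $L\asymp n/k\to\infty$ and $L\le N$.

Fix a small $h>0$. Let $Z$ have the columns $\bar a_l^{1/2}\Phi_{jl}$ with $j\in D$ and $hL<l\le L/h$. By the rank-one bound above, replacing $\bar K_D$ by $ZZ^T$ changes $n^{-1}\log\det(bI+\bar K_D)$ by at most
$$\frac kn\sum_{l\notin(hL,L/h]}\log\{1+2(L/l)^{1/\alpha}/b\}.$$
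The upper limit of this nonrandom quantity tends to zero with $h$.

We first identify the limit. By passing to subsequences, assume that $x$ converges. If $x\to0$, the rank-one bound gives the limit $\log b$. Otherwise, a row of $\sqrt nZ$ consists of independent centered blocks, with covariances of bounded norm and squared lengths at most $CL$. A quadratic form with bounded matrix therefore has variance $O(kL^2+kL)=o(n^2)$, and (BZ) applies.

Since $n^{-1}\operatorname{tr}ZZ^T$ is bounded, $n^{-1}\log\det(bI+ZZ^T)$ converges in probability to $\int\log(b+\lambda)\,d\mu(\lambda)$. This limit equals
$$\min_{g>0}\Big\{bg+x\frac{\sin\pi\alpha}{\pi\alpha}\int_h^{1/h}\log(1+gu^{-1/\alpha})\,du-1-\log g\Big\}.$$
Indeed, the two expressions have the same derivative in $b$ by (BZ), and both are $\log b+o(1)$ as $b\to\infty$. By (5.2), the minimum tends to $F(b,x)$ as $h\to0$.

For concentration, write $\log(1+u^2/b)$ as a difference of two even convex Lipschitz functions vanishing at zero. Summing either function over the singular values of $Z$ gives a convex $C\sqrt n$-Lipschitz function of $Z$. The entries determined by one $X_{ji}$ form a vector of squared norm at most $CL/n\le C/k$. By (T), a deviation of size $\eta n$ has probability at most $Ce^{-\eta^2nk/C}$. Here $k\to\infty$.

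Monotonicity gives uniformity in $b$. Concavity in $b$, on a slightly larger interval, gives the assertion about the trace. Finally, for every fixed $b'>0$,
$$\det\bar V_D\le\det(\bar V_D+b'I),\qquad F(1-d_k+b',x)\le2\omega d_k+b'.$$
Letting the fixed tolerances decrease slowly produces $\varepsilon_n$.

(ii) Use the same band, now with $L=(cn)^\alpha$ and weights $ga_l$. For small $h$, the omitted frequencies contribute at most $\eta|D|N/4$. The matrix $Z$ has $M\le C|D|N$ columns, $EZ^TZ$ is diagonal, and
$$E\|Z^TZ-EZ^TZ\|_F^2\le CM^2/n.$$
By the Hoffman–Wielandt inequality, $E\log\det(I+Z^TZ)$ differs from $\log\det(I+EZ^TZ)$ by at most $CM\sqrt{M/n}\le C\sqrt\delta\,|D|N$. The latter determinant is evaluated by (5.2). Now choose $\delta$ small and apply (T) with $\Lambda^2\le C|D|N$ and $\Delta^2\le CN/n$. ∎

**Lemma 2.** *Fix $\delta,\eta,\bar R>0$. Whp, for all $k\in[\delta n/N,n]$ with $R_k\le\bar R$,*
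$$\frac1n\log\sum_{|\gamma|=k}\mathrm{BF}_\gamma\le\mathcal B(d_k,R_k)+\eta .$$

*Proof.* These sizes satisfy $k\le\bar Rn/\log(p/n)=o(n)$. By Lemma 1 and a union bound, all the models concerned are regular whp. By (5.4), uniformly in $\gamma$,
$$\mathrm{BF}_\gamma\le e^{o_P(n)}U_\gamma,\qquad U_\gamma=\det(V_\gamma)^{-1/2}\{Q_\gamma/(n\sigma_0^2)\}^{-n/2}. \tag{5.6}$$
The quantity $U_\gamma$ is unchanged when $V_\gamma$ is multiplied by a scalar.

Fix $z>0$ and put
$$d=d_k,\quad v=v_d(z),\quad g=e^{-z/\alpha},\quad \rho=1/g-v>0,\quad \theta=\rho v/(\rho+v).$$
Let $\tilde V=\lambda\bar V_\gamma$, with $\lambda$ chosen so that $\log\det\tilde V=2\omega dn$. Regularity gives $\lambda\ge1-o(1)$. Hence, by Lemma 1 and (5.5),
$$\tfrac1n\log\det(I+\rho\tilde V^{-1})\ge\log(\rho+v)+2\omega de^{-z}-2\omega d-o(1).$$

The event $U_\gamma\ge e^{nB_d(z)}$ is the event that $\tilde Q:=Y^T\tilde V^{-1}Y/\sigma_0^2\le n/v$. Let $\Omega=\{\|\xi\|^2\ge n-n^{2/3}\}$, which holds whp. Since $1-\theta/\rho=\theta/v$, on $\Omega$ we have
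$$\phi_I(\xi)\le(\rho/\theta)^{n/2}e^{-n\theta/(2v)+o(n)}\phi_{(\rho/\theta)I}(\xi).$$
When $\xi$ has density $\phi_{(\rho/\theta)I}$, we have $Ee^{-\theta\tilde Q/2}\le\det(I+\rho\tilde V^{-1})^{-1/2}$, whatever the shift $f$. Markov's inequality and $\rho/\theta=(\rho+v)/v$ now give
$$P(U_\gamma\ge e^{nB_d(z)},\,\Omega\mid X)\le e^{-nJ_d(z)+o(n)}. \tag{5.7}$$

Apply (5.7) on a sufficiently long finite grid $z_i=ih$, $i\ge1$. Whp, for all $k$ and $i$, at most $\exp\{n(R_k-J_d(z_i)+o(1))\}$ models of size $k$ have $U_\gamma\ge e^{nB_d(z_i)}$. At $z_0=0$, the same expression bounds the number of all models of size $k$.

Put $z^*=J_d^{-1}(R_k)$. The count is zero when $z_i\ge z^*+h$. For the remaining $i$, the bound $B_d'\le\omega$ gives
$$R_k-J_d(z_i)+B_d(z_{i+1})\le R_k-\omega de^{-z_i}+\omega h\le B_d(z^*)+2\omega h .$$
Summing over the grid and taking $h$ small proves the lemma. ∎

The next lemma is the main step toward the matching lower bound. Given disjoint pools of covariates, a *transversal* is a set containing one covariate from each pool.

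**Lemma 3.** *Let $k=o(n)$ and $d_k\to d>0$. Fix $x\in(0,1)$ and $b,g>0$, and put*
$$q=\lfloor xk\rfloor,\quad r=xd\,g^{\alpha-1},\quad v=b+r,\quad J=\tfrac12\{\log v+2\omega rg-F(b,xd)\}.$$
*Assume that $v<1/g$. Take $q$ disjoint pools of size $M$, where $q\log M\ge nJ$. Then, with the minimum taken over transversals,*
$$\min_D\ \xi^T(bI+\bar K_D)^{-1}\xi\le n/v+o_P(n).$$

*Proof.* Put $\rho=1/g-v$ and $\theta=\rho v/(\rho+v)$.

**Step 1: coefficients with nearly Gaussian sums.** Let $\Pi$ and $\tilde\Pi$ be the laws of independent centered normal variables $(\beta_l)_{l\le m}$ with variances $\bar a_l$ and $\tilde a_l=\bar a_l/(1+gn\bar a_l)$, respectively. By (5.2),
$$q\sum_l\tilde a_l\to r,\qquad \frac qn\sum_l\log(1+gn\bar a_l)\to\frac{rg}\alpha .$$
Put $\psi=(q/r)^{1/2}\sum_l\beta_l\varphi_l$ and $G(\lambda)=\int_0^1e^{\lambda\psi}$. Let $\mathcal N_\varepsilon$ be the set of $\beta$ such that
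$$\Big|\int_0^1\psi^2-1\Big|\le\varepsilon,\qquad G(\lambda)\le e^{(1+\varepsilon)\lambda^2/2}\ \text{ for all real }\lambda .$$
We claim that $\tilde\Pi(\mathcal N_\varepsilon)\to1$ for each $\varepsilon>0$.

The $\tilde a_l$ decrease, and $\tilde a_1\le1/(gn)=o(1/q)$. Pairing sines with cosines shows that the Gaussian process $\psi$ has variance $1+o(1)$, uniformly on $[0,1]$. Its squared covariance has double integral $(q/r)^2\sum_l\tilde a_l^2=o(1)$. A computation of the mean and variance then gives $G(\lambda)\to e^{\lambda^2/2}$ in probability for each $\lambda$.

Pointwise convergence of moment generating functions implies locally uniform convergence of their derivatives. So $(\log G)''\to1$ locally uniformly in probability. Since $G(0)=1$ and $G'(0)=0$, this gives the first condition, and the second on any fixed interval $|\lambda|\le\Lambda$. For larger $|\lambda|$, use
$$G(\lambda)\le e^{(1+\varepsilon/2)\lambda^2/2}\int_0^1e^{\psi^2/(2+\varepsilon)}.$$
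The last integral has bounded expectation. Letting $\Lambda\to\infty$ proves the claim.

Let $\mathcal N=\mathcal N_{\varepsilon_n}$, where $\varepsilon_n\to0$ so slowly that $\tilde\Pi(\mathcal N)\to1$. We have
$$\frac{d\Pi}{d\tilde\Pi}=e^{gn\|\beta\|^2/2}\prod_l(1+gn\bar a_l)^{-1/2},$$
and therefore
$$\Pi(\mathcal N)^q=e^{-\omega rgn+o(n)}. \tag{5.8}$$

Take any $\beta_1,\dots,\beta_i\in\mathcal N$ with $0\le i\le q$. Let $\phi^*$ be the density of $\sum_{j\le i}\sum_l\beta_{jl}\varphi_l(X_{j1})$ plus an independent $N(0,b)$ variable, and put $w=b+ri/q$. The summands indexed by $j$ have third absolute moments $O(q^{-3/2})$. Lindeberg replacement, with test function $\phi_b(y-\cdot)$, gives $\sup_y|\phi^*(y)-\phi_w(y)|=o(1)$, uniformly in these choices. The bound on $G$ also gives
$$\phi^*(y)\le\phi_b(0)\exp\{-y^2/(2(1+\varepsilon_n)w)\}.$$
Use the first estimate on a large compact set and the second outside it. We obtain a sequence $\varepsilon_n'\to0$ such that
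$$\phi^*(y)\le(1+\varepsilon_n')\,\phi_{(1+\varepsilon_n')w}(y)\quad\text{for all }y. \tag{5.9}$$

**Step 2: a measure for each transversal.** Write $Z_D\beta=\sum_{j\in D}\sum_l\beta_{jl}\Phi_{jl}$. For $y\in\mathbb R^n$, define
$$\mu_D(y)=\{2\pi(\rho+v)\}^{n/2}e^{\omega rgn}\,\phi_{\rho I}(y)\int_{\mathcal N^q}\phi_{bI}(y-Z_D\beta)\,d\Pi^{\otimes q}(\beta).$$
For $A\subset D$, put
$$u=|A|/q,\quad w_u=b+(1-u)r,\quad W_A=(1+\varepsilon_n')w_uI+\bar K_A,\quad \Gamma_A=(W_A^{-1}+\rho^{-1}I)^{-1}.$$
For every $u$ we have $w_u+\rho+uxd\,g^{\alpha-1}=1/g$. So for regular $A$, (5.5) gives
$$\tfrac1n\log\det(W_A+\rho I)=\log(\rho+v)+2\omega urg+o(1),\qquad \tfrac1n\operatorname{tr}(W_A+\rho I)^{-1}=g+o(1). \tag{5.10}$$

Average $\mu_D$ over the covariates in $D\setminus A$, using (5.9) in each row. Then drop the restriction to $\mathcal N$ for the coefficients in $A$. By (5.8), (5.10) and the identity $\phi_{\rho I}\phi_{W_A}=\phi_{W_A+\rho I}(0)\phi_{\Gamma_A}$,
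$$E\{\mu_D(y)\mid X_A\}\le e^{o(n)}\phi_{\Gamma_A}(y)\quad\text{for regular }A\text{ and all }y. \tag{5.11}$$

By (5.10), $\operatorname{tr}\Gamma_A=n\theta+o(n)$ and $\operatorname{tr}(W_A^{-1}\Gamma_A)=n\theta/v+o(n)$. The Kullback–Leibler divergence of $\phi_{\Gamma_A}$ from $\phi_{\theta I}$ is therefore $nJ(u)+o(n)$, where
$$J(u)=\tfrac12\{\log v+2\omega urg-F(w_u,uxd)\}.$$
The function $J(u)$ is convex, because $F$ is concave. Also $J(0)=0$ and $J(1)=J$. Hence
$$nJ(u)\le unJ\le|A|\log M. \tag{5.12}$$
This inequality controls all overlaps at once.

Fix $\eta>0$. Let $\mathcal E_D$ be empty if some subset of $D$ is not regular. Otherwise, let it consist of those $y$ for which
$$y^TW_D^{-1}y\le n\theta(1/v+\eta),\qquad \phi_{\Gamma_A}(y)\le e^{\eta n}M^{|A|}\phi_{\theta I}(y)\ \text{ for all }A\subset D .$$
The eigenvalues of $\Gamma_A$ lie in a fixed compact subset of $(0,\infty)$. By (5.12) and Bernstein's inequality for Gaussian quadratic forms, the condition indexed by $A$ fails with $\phi_{\Gamma_A}$-probability at most $e^{-c_2n}$, where $c_2=c_2(\eta)>0$. The same holds for the first condition under $\phi_{\Gamma_D}$.

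There are $2^q=e^{o(n)}$ subsets $A$, and the total mass $|\mu_D|=\int\mu_D$ never exceeds $e^{Cn}$. Thus (5.11) and Lemma 1 give
$$E\int_{\mathcal E_D^c}\mu_D\le e^{-c_2n/2}. \tag{5.13}$$

**Step 3: the total mass.** Apply the normal approximation of Step 1 at $y=0$, with $b+\rho$ in place of $b$. With (5.8), it gives $E|\mu_D|=e^{o(n)}$. By (5.11), $|\mu_D|\le e^{o(n)}$ for regular $D$. Irregular $D$ contribute negligibly to the mean, so
$$P(|\mu_D|\ge E|\mu_D|/2)\ge e^{-o(n)}. \tag{5.14}$$

Up to an additive constant, $-\log|\mu_D|$ equals
$$H=-\log\int_{\mathcal N^q}\exp\Big\{-\sum_{i=1}^n\frac{(Z_D\beta)_i^2}{2(b+\rho)}\Big\}\,d\Pi^{\otimes q}(\beta).$$
Let $H^{(i)}$ be the same expression without row $i$. Then $H-H^{(i)}\ge0$. By Jensen's inequality, the second moment of $H-H^{(i)}$ given the other rows is at most
$$C\sup_{\beta\in\mathcal N^q}E(Z_D\beta)_i^4\le C.$$
When the rows are revealed in order, each martingale difference of $H$ is thus obtained by centering a nonnegative variable with bounded conditional second moment. Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we get
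$$\operatorname{Var}H\le Cn,\qquad P(H\le EH-t)\le e^{-t^2/(Cn)}.$$
The tail bound and (5.14) force $E\log|\mu_D|\ge-o(n)$. The variance bound then gives $|\mu_D|\ge e^{-o(n)}$ whp. By Markov's inequality, whp this holds for at least half of the transversals.

Put $S=M^{-q}\sum_D\mu_D1_{\mathcal E_D}$. In view of (5.13), $\int S\ge e^{-o(n)}$ whp.

**Step 4: the second moment.** At most $M^{q-|A|}$ transversals meet $D$ in exactly $A$. Conditioning on $X_D$ and using (5.11),
$$E\int\frac{S^2}{\phi_{\theta I}}\le e^{o(n)}M^{-q}\sum_D\sum_{A\subset D}M^{-|A|}E\int_{\mathcal E_D}\mu_D\frac{\phi_{\Gamma_A}}{\phi_{\theta I}}\le e^{\eta n+o(n)}.$$
By the Markov and Cauchy–Schwarz inequalities, whp the set $\bigcup_D\mathcal E_D$ has $\phi_{\theta I}$-measure at least $e^{-2\eta n}$.

The function $\xi\mapsto\min_D(\xi^TW_D^{-1}\xi)^{1/2}$ is $b^{-1/2}$-Lipschitz. It is at most $\{n(1/v+\eta)\}^{1/2}$ when $\sqrt\theta\,\xi$ lies in this union. By Gaussian concentration, it is whp at most $\{n(1/v+\eta)\}^{1/2}+C\sqrt{\eta n}$. Since $W_D\preceq(1+\varepsilon_n')(bI+\bar K_D)$ and $\eta$ is arbitrary, the lemma follows. ∎

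Lemma 3 needs a fixed ridge $b>0$, whereas $1-d_k$ may tend to zero. The next lemma allows a small fraction of additional covariates to take the place of the ridge.

**Lemma 4.** *For large $n$, nonrandom $y$, and nonrandom $D$ with $1\le|D|\le n$,*
$$E\,y^TV_D^{-1}y\le C(|D|N/n)^{-1/\alpha}\|y\|^2 .$$

*Proof.* Let $\zeta_i$ be the supremum of the left side over unit vectors $y$ when $|D|=i$. Then $\zeta_0=1$, and $\zeta_i$ is nonincreasing.

Let $Z=(\Phi_{j1},\dots,\Phi_{jL})$ for one $j\in D$, with $L\le\min(m,n/8)$. For a unit vector $y$, put $\beta=Z^Ty/n$. Independence of the rows gives
$$E\|\beta\|^2=\frac L{n^2},\qquad E\|y-Z\beta\|^2\le1-\frac Ln+\frac{4L^2}{n^2}\le1-\frac L{2n}.$$
The residual $y-Z\beta$ is independent of the other covariates, so (5.1) gives
$$\zeta_i\le\Big(1-\frac L{2n}\Big)\zeta_{i-1}+\frac L{n^2a_L}.$$

If $\zeta_{i-1}\ge4/(cn)$, take $L=\lfloor(cn\zeta_{i-1}/4)^\alpha\rfloor\le N$. Then $\zeta_i\le\{1-L/(4n)\}\zeta_{i-1}$, and hence $\zeta_i^{-\alpha}\ge\zeta_{i-1}^{-\alpha}+N/(Cn)$. Otherwise, $\zeta_i^{-\alpha}\ge N/C$ already. By induction, $\zeta_i^{-\alpha}\ge iN/(Cn)$ for all $i\le n$. ∎

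**Lemma 5.** *Let $k=o(n)$ and $d_k\to d>0$. If $z>0$ and $J_d(z)<\liminf R_k$, then*
$$\frac1n\log\max_{|\gamma|=k}\mathrm{BF}_\gamma\ge B_d(z)-o_P(1).$$

*Proof.* Fix $R'$ with $J_d(z)<R'<\liminf R_k$, and put $M=\lceil e^{nR'/k}\rceil$. Since $\binom pk\le(ep/k)^k$, we have $kM=o(p)$. So there are enough irrelevant covariates for the choices below.

Take $g=e^{-z/\alpha}$ and $b=1-d+h$ in Lemma 3. As $x\uparrow1$ and $h\downarrow0$, we have $v\to v_d(z)<1/g$ and $J\to J_d(z)$. Thus, for $x$ near one and $h$ small, Lemma 3 applies to $q=\lfloor xk\rfloor$ pools of irrelevant covariates. Let $D$ be the minimizing transversal.

For large $n$, $bI+\bar K_D\preceq\bar V_D+2hI$. So (5.1) gives a decomposition $\xi=y_1+y_2$ with
$$y_1^T\bar V_D^{-1}y_1+\|y_2\|^2/(2h)\le n/v+o_P(n).$$

Next split $f/\sigma_0=f'+f''$ at a fixed frequency, chosen so that $\|f''\|^2\le hn$ whp. Note that
$$n(1-d_k)\asymp(n/k)^{1/\alpha}\to\infty. \tag{5.15}$$
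By (5.1), $f'^T\bar V_0^{-1}f'=O\{1/(1-d_k)\}=o(n)$.

Let $D'$ be a fixed set of $k-q-s$ irrelevant covariates outside the pools. The vector $y_3=y_2+f''$ is independent of $X_{D'}$, and $\|y_3\|^2\le Chn$ whp. By Lemma 4 and (2.2),
$$E(y_3^T\bar V_{D'}^{-1}y_3\mid y_3)\le C(d_k|D'|/k)^{-1/\alpha}\|y_3\|^2\le C_x\|y_3\|^2,$$
where $C_x$ does not depend on $h$. So $y_3^T\bar V_{D'}^{-1}y_3\le\sqrt h\,n$, except with probability $C_x\sqrt h+o(1)$.

Put $\gamma=\gamma^0\cup D\cup D'$. Enlarging a model decreases its inverse covariance matrix. The triangle inequality applied to $Y/\sigma_0=y_1+f'+y_3$ therefore gives
$$\{Y^T\bar V_\gamma^{-1}Y/(n\sigma_0^2)\}^{1/2}\le v^{-1/2}+h^{1/4}+o_P(1).$$
There are only $e^{O(n)}$ possible sets $\gamma$, so Lemma 1 gives $\log\det\bar V_\gamma\le2\omega dn+o_P(n)$.

Insert these two bounds in (2.1). The factors $1-d_k$ cancel on the exponential scale, and (5.15) makes the added $1$ negligible. With (5.4), we obtain
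$$n^{-1}\log\mathrm{BF}_\gamma\ge-\omega d-\log(v^{-1/2}+h^{1/4})-o_P(1),$$
outside an event of probability $C_x\sqrt h+o(1)$. Let $h\downarrow0$ and then $x\uparrow1$. ∎

### Proof of Theorem 3.1

Since $R_k$ is bounded and $p/n\to\infty$, we have $k=o(n)$. Lemma 2 bounds the sum from above. Lemma 5, with $z\uparrow J_d^{-1}(R)$, gives the same bound for the maximum from below. ∎

Theorem 3.2 also requires control of small models. Put $g_*=\alpha^{1/(1-\alpha)}$, so that
$$g_*^{\alpha-1}=1/\alpha,\qquad (g_*^\alpha-g_*)/(2\alpha)=\ell_\omega .$$

**Lemma 6.** *Suppose that $\limsup(\log p)/N<\ell_\omega$. There are $\delta,c_3>0$ such that, with both sums restricted to $|\gamma|\le\delta n/N$,*
$$\sum_{\gamma\supsetneq\gamma^0}\mathrm{BF}_\gamma=o_P(1),\qquad \sum_{\gamma\not\supset\gamma^0}\mathrm{BF}_\gamma\le e^{-c_3n}\quad\text{whp}.$$

*Proof.* Choose $\varepsilon>0$ with $\log p\le(\ell_\omega-3\varepsilon)N$ for large $n$, and let $0<\eta<\varepsilon$. For small $\delta$, whp the estimate in Lemma 1(ii) holds for all $|D|\le\delta n/N$ and for $g\in\{g_*,1\}$.

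Let $\gamma=\gamma^0\cup D$, where $D$ consists of $k\ge1$ irrelevant covariates. Put $T_D=\xi^T(V_0^{-1}-V_\gamma^{-1})\xi$. With $H=V_0^{-1/2}K_DV_0^{-1/2}$,
$$V_0^{-1}-V_\gamma^{-1}=V_0^{-1/2}H(I+H)^{-1}V_0^{-1/2}.$$
Because $V_0\succeq I$, the ordered eigenvalues of this matrix are at most those of $K_D(I+K_D)^{-1}$. Hence
$$E\big\{e^{(1-g_*)(T_D-kN/\alpha)/2}\mid X\big\}\le e^{-(1-g_*)kN/(2\alpha)}\Big\{\frac{\det(I+K_D)}{\det(I+g_*K_D)}\Big\}^{1/2}\le e^{-(\ell_\omega-\eta)kN}.$$
By Markov's inequality, whp for every $k$,
$$\sum_{|D|=k}e^{(1-g_*)(T_D-kN/\alpha)/2}\le e^{-\varepsilon kN}.$$
Every term is then less than one. So $T_D\le kN/\alpha$, and the inequality remains true with $1-g_*$ replaced by $1$.

By (5.4), $Q_0-Q_\gamma\le\sigma_0^2T_D+o_P(kN)$ uniformly in $D$. Also,
$$\log\det V_\gamma-\log\det V_0\ge kN/\alpha-(2s+1)\eta kN.$$
Therefore
$$\log\mathrm{BF}_\gamma\le(T_D-kN/\alpha)/2+\{C\eta+C\delta+o_P(1)\}kN.$$
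Choosing $\eta$ and then $\delta$ small, and summing over $D$ and $k$, proves the first assertion.

Now let $\gamma$ omit some $j\in\gamma^0$. The vector $u=\sigma_0\xi+(f_j^0(X_{ji}))_{i\le n}$ is independent of $(V_\gamma,Y-u)$. Its coordinates are iid and centered, with variance $\sigma_0^2+\|f_j^0\|_2^2$. By (5.3), the conditional mean of $Q_\gamma$ is at least
$$(\sigma_0^2+\|f_j^0\|_2^2)(1-C\delta)n.$$

The function $f_j^0$ is bounded, since $\omega>1/2$. Moreover, $\sqrt{Q_\gamma}$ is a convex 1-Lipschitz function of $u$. Gaussian concentration and (T) give, for small $\delta$,
$$P\{Q_\gamma\le n(\sigma_0^2+\|f_j^0\|_2^2/2)\}\le e^{-c_4n},$$
with $c_4>0$ independent of $\delta$. There are at most $e^{C\delta n}$ such models, and $\det V_\gamma\ge1$. The second assertion follows from (5.4), once $\delta$ is small enough. ∎

**Lemma 7.** *If $\liminf(\log p)/N>\ell_\omega$, then $\max_{j\notin\gamma^0}\mathrm{BF}_{\gamma^0\cup\{j\}}\to\infty$ in probability.*

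*Proof.* Retain $\lfloor e^{(\ell_\omega+\varepsilon)N}\rfloor$ irrelevant covariates, for a small $\varepsilon>0$. Let $L=\lceil AN\rceil$, where $A$ is a large constant, and put
$$Z_j=(\Phi_{j1},\dots,\Phi_{jL}),\qquad \Lambda=\operatorname{diag}\{na_l/(1+na_l)\}_{l\le L}.$$

We begin with independent standard normal vectors $\zeta_j\in\mathbb R^L$ and $T_j=\zeta_j^T\Lambda\zeta_j$. Tilt the law of $\zeta_j$ by $e^{(1-g)T_j/2}$, where $0<g<1$. By (5.2), as $n\to\infty$ and then $A\to\infty$, the tilted mean of $T_j/N$ tends to $g^{\alpha-1}$. The logarithm of the normalizing constant, divided by $N$, tends to $(1-g^\alpha)/(2\alpha)$. The tilted variance of $T_j$ is $O(N)$. So for each $\eta>0$ and large $A$ and $n$,
$$P\{T_j\ge(g^{\alpha-1}-\eta)N\}\ge\exp\Big[-N\Big\{\frac{(1-g)g^{\alpha-1}}2-\frac{1-g^\alpha}{2\alpha}+\eta\Big\}\Big].$$
At $g=g_*$ the expression in braces equals $\ell_\omega+\eta$. Taking $g$ slightly below $g_*$, we find $\eta'>0$ such that $\max_jT_j\ge(1/\alpha+2\eta')N$ whp.

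We transfer this bound to the data. Since $N^2=o(n)$, the matrix Chernoff inequality and a union bound give
$$\max_{j\ne j'}\|n^{-1}(Z_j,Z_{j'})^T(Z_j,Z_{j'})-I\|=o_P(1).$$
Given $X$, apply the Sudakov–Fernique inequality to the processes $n^{-1/2}\xi^TZ_j\Lambda^{1/2}u$ and $\zeta_j^T\Lambda^{1/2}u$, indexed by $j$ and $\|u\|\le1$. Both suprema are within $O_P(1)$ of their means. Thus, whp,
$$\max_jn^{-1}\|\Lambda^{1/2}Z_j^T\xi\|^2\ge(1/\alpha+\eta')N.$$

The vector $y=V_0^{-1}Y-\sigma_0\xi$ is independent of the retained covariates. By (5.3) and (5.4), $\|y\|^2=O_P(N)$. The bounded differences inequality gives
$$\max_j\|Z_j^Ty\|^2=O_P(LN\|y\|^2)=O_P(N^3)=o_P(nN).$$
By (5.1) and $V_0\succeq I$, it follows that
$$\max_j(Q_0-Q_{\gamma^0\cup\{j\}})\ge\frac{1-o_P(1)}n\max_j\|\Lambda^{1/2}Z_j^TV_0^{-1}Y\|^2\ge\sigma_0^2\{1/\alpha+\eta'-o_P(1)\}N.$$
Finally,
$$\log\mathrm{BF}_{\gamma^0\cup\{j\}}\ge\frac n2\cdot\frac{Q_0-Q_{\gamma^0\cup\{j\}}}{1+Q_0}-\frac12\log\det(I+K_{\{j\}}).$$
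By Lemma 1(ii), the log-determinant is $N/\alpha+o_P(N)$, uniformly over the retained $j$. So the largest log Bayes factor is at least $\eta'N/2-o_P(N)$. ∎

### Proof of Theorem 3.2

Write $t=t_n$. The bounds $(p/k)^k\le\binom pk\le(ep/k)^k$ give
$$R_k\le\frac ktR_t+\frac tn\qquad(k\le t). \tag{5.16}$$
By (2.2) and (3.2),
$$\frac{R^*(d_k)}{kN/n}=\omega(1-d_k)^\alpha\Big(1+\frac{e^{2\omega d_k}-1}{d_k}\Big)^{-1/(2\omega)}. \tag{5.17}$$
The right side decreases in $k$ and is at most $\ell_\omega$.

(i) For some $\varepsilon>0$, we have $R_t\le(1-\varepsilon)R^*(d_t)$ for large $n$. Then $R_t$ is bounded, so $t=o(n)$. By (5.17), $\log(p/t)\le(1-\varepsilon)\ell_\omega N$. Since $\log t=o(N)$, Lemma 6 disposes of all wrong models of size at most $\delta n/N$.

For $\delta n/N\le k\le t$, (5.16) and (5.17) give $R_k\le(1-\varepsilon)R^*(d_k)+o(1)$. Here $d_k$ is bounded away from zero. By compactness, $\mathcal B(d_k,R_k)$ is bounded above by a negative constant. Lemma 2 shows that these models have exponentially small total Bayes factor.

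(ii) We may pass to a subsequence along which $d_t\to d\in[0,1]$ and $t/n$ converges.

If $d=0$, then (5.17) gives $\liminf(\log p)/N>\ell_\omega$. Lemma 7 applies, because $t\ge s+1$.

If $d>0$ and $t=o(n)$, choose $z$ with $R^*(d)<J_d(z)<\liminf R_t$. Then $B_d(z)>0$, and Lemma 5 applies with $k=t$.

If $t\asymp n$, take $k=\lfloor n/\sqrt{\min\{\log(p/n),\log n\}}\rfloor$. Then $k=o(n)$, $d_k\to1$ and $R_k\to\infty$, so Lemma 5 applies with $z=2$. ∎

### Proof of Corollary 3.3

We have $nR_t\sim t\log(p/t)$.

In case (i), argue along subsequences. If $d_t\to1$, the stated ratio is asymptotic to $\Theta_n$. If $d_t\to d<1$, then $t=O(n/N)$, and both the ratio and $\Theta_n$ tend to zero by (5.17).

In case (ii), (5.17) gives $\Theta_n\sim\log(p/t)/(\ell_\omega N)$, and $\log t=o(N)$. ∎

### Proof of Theorem 3.4

For $|\gamma|=k$, we have $p(\gamma)/p(\gamma^0)=e^{-\kappa nR_k+o(n)}$. This ratio is at most one for supersets of $\gamma^0$. So Lemma 6 again disposes of the wrong models of size at most $\delta n/N$.

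By (3.1), the function $G(R)=\mathcal B(1,R)-\kappa R$ equals
$$\omega\{(1-\kappa)(z-1)-\kappa e^{-z}\},\qquad z=J_1^{-1}(R).$$
It is strictly increasing and vanishes at $R^{(\kappa)}$.

Consider any limit point $(d',R')$ of $(d_k,R_k)$ with $\delta n/N\le k\le t$. Since $\log p=o(N)$, either $d'=1$ and $R'\le R$, or $R'=0$. In the latter case, $\mathcal B(d',0)=-\omega d'<0$. Lemma 2 now proves (i).

For (ii), note that $d_t\to1$. By Theorem 3.1, the models of size $t$ have total posterior odds $\exp\{nG(R)+o_P(n)\}$ against $\gamma^0$, and $G(R)>0$. For $k\le(1-\eta)t$, (5.16) gives $R_k\le(1-\eta)R+o(1)$. By Lemma 2, these smaller sizes have vanishing posterior probability.

Next apply Lemma 1(i), with $b=1-d_{k_0}$, to all $e^{o(n)}$ sets of size $k_0=\lceil An/N\rceil$, where $A$ is fixed. Whp, every model with $|\gamma|\ge k_0$ satisfies
$$n^{-1}\log\det V_\gamma\ge-\log(1-d_{k_0})-o(1).$$
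Since $A$ is arbitrary and $tN/n\to\infty$, we get $n^{-1}\log\det V_\gamma\to\infty$ in probability, uniformly over $|\gamma|\ge(1-\eta)t$.

The models with $\mathrm{BF}_\gamma<e^{-(R+1)n}$ have vanishing total posterior probability. For all other models with $|\gamma|\ge(1-\eta)t$, (5.6) forces $Q_\gamma/n\to0$ uniformly. Finally, given $\gamma$ and the data, $(1+Q_\gamma)/\sigma^2\sim\chi^2_{n+\nu}$. Hence $\sigma^2\to0$ in posterior probability. ∎
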